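# On the Number of Steps Needed to Generate the Convex Hull of a 0-1 Programming Polytope from Knapsack Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mazzola's procedure generates the facets of a 0-1 programming polytope with nonnegative coefficients by repeatedly combining inequalities and taking the facets of the resulting knapsack polytopes. He proved that the number of steps is at most the Chvátal rank, which is now known to be $O(n^2)$ in $n$ variables. We show that for $m$ constraints with coefficients in $\{0,\dots,\Delta\}$, the number of steps and the Chvátal rank are both $O\big(n^{3/2}\sqrt{m\log(4m\Delta)}\,\log n\big)$. We also give a lower bound for the procedure. If $m\ge2$, $\Delta\ge n^C$ and $m\log\Delta\ge C\log^2n$, where $C$ is an absolute constant, then for large $n$ the worst-case number of steps is $n^{3/2}\min\{n,m\log\Delta\}^{1/2}$ up to powers of $\log n$. For two constraints with polynomially bounded coefficients, no exponent below $3/2$ is valid for all polynomial bounds.

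## 1. Introduction

Let $S$ be the constraint set

$$\sum_{j\in N}a^i_jx_j\le a^i_0,\qquad i=1,\dots,m,\tag{1}$$

of a multidimensional knapsack problem in the 0-1 variables $x_j$, $j\in N=\{1,\dots,n\}$, where $n\ge2$. We also write (1) as $Ax\le A_0$. The data are integers with $A\neq0$, $0\le a^i_j\le\Delta$ and $a^i_j\le a^i_0$. Put

$$Q=\{x\in[0,1]^n\mid Ax\le A_0\},\qquad X=Q\cap\{0,1\}^n,\qquad P=\operatorname{conv}X.$$

The polytope $P$ is full-dimensional, and $\mathcal F(P)$ denotes its set of facets. The *knapsack polytope* $P(a,a_0)$ of a single inequality $ax\le a_0$ is the convex hull of its 0-1 solutions. Logarithms are to base 2.

Mazzola [12] obtains $\mathcal F(P)$ from knapsack polytopes alone. Start with $F^0(S)=S$. Step $k$ selects a finite family of nonnegative combinations of the inequalities in $F^{k-1}(S)$, one for each inclusion-minimal set of 0-1 solutions. The facets of their knapsack polytopes form $F^k(S)$. The *f-rank* of $S$ is the least $k$ with $\mathcal F(P)\subseteq F^k(S)$. The main theorem of [12] bounds the f-rank by the rank of $Q$ in the sense of Chvátal [7].

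For polytopes in the unit cube, the Chvátal rank was shown to be $O(n^3\log n)$ by Bockmayr, Eisenbrand, Hartmann and Schulz [2], $O(n^2\log n)$ by Eisenbrand and Schulz [10], and recently $O(n^2)$ by Del Pia [8]. Thus the procedure ends after $O(n^2)$ steps. Smaller bounds are known under assumptions on the facets of $P$ [1], [10], but small coefficients in (1) are not among those assumptions.

Rothvoß and Sanità [13] constructed polytopes of Chvátal rank $\Omega(n^2)$. These are not given by a few inequalities, and a lower bound on the Chvátal rank does not bound the f-rank. Closures of the kind underlying the procedure were studied by Fischetti and Lodi [11] and by Bodur, Del Pia, Dey, Molinaro and Pokutta [3]. The latter authors bound the rank of a packing program from below by the logarithm of its integrality gap. They also note a bound of $\Omega(n/\log n)$ for certain polytopes without integer points.

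This paper determines how the number of steps depends on $n$, $m$ and $\Delta$ over a wide range. In the next section we prove that the f-rank is

$$O\big(n^{3/2}\sqrt{m\log(4m\Delta)}\,\log n\big).\tag{2}$$

This improves the quadratic bound whenever $m\log(4m\Delta)=o(n/\log^2n)$. In Section 3 we show that the smaller of (2) and $n^2$ is attained up to a factor $O(\log^6n)$, provided that $n$ is large, $m\ge2$, $\Delta\ge n^C$ and $m\log\Delta\ge C\log^2n$. We also show that, for each $\varepsilon>0$, two constraints with coefficients at most $n^{C(\varepsilon)}$ can require $n^{3/2-\varepsilon}$ steps. A single constraint requires only one.

## 2. A Bound on the Number of Steps for Generating $\mathcal F(P)$

We first fix some definitions and quote two results. The Chvátal closure $R'$ of a rational polytope $R$ is defined by the inequalities $\beta x\le\lfloor\max_{y\in R}\beta y\rfloor$, $\beta\in\mathbb Z^n$. It is a rational polytope, and $E'=R'\cap E$ for every face $E$ of $R$ [14, §23.1]. The $t$-th closure is written $R^{(t)}$.

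**Theorem 1.** (Mazzola [12]) *If a facet of $P$ belongs to the $t$-th elementary closure of the system $Ax\le A_0$, $0\le x\le1$, where $t\ge1$, then it belongs to $F^t(S)$.*

In particular, $Q^{(t)}=P$ implies that the f-rank is at most $t+1$.

A set $Y$ of 0-1 vectors *shatters* a set $I$ of coordinates if every vector in $\{0,1\}^I$ is the restriction of a member of $Y$. For $J\subseteq N$, let $\xi_J$ be the random vector with independent uniform signs on $J$ and zeros elsewhere.

**Theorem 2.** (Dudley [9]; see [4, §3]) *There is an absolute constant $C_0$ such that, if a nonempty $Y\subseteq\{0,1\}^n$ shatters no $k$-element subset of $J$, then $\mathbb E\max_{y\in Y}\xi_Jy\le C_0\sqrt{kn}$.*

Let $h(\beta)=\max_{x\in X}\beta x$. We compare the Chvátal closures with a simpler sequence of sets. Put $R_0=[0,1]^n$. Obtain $R_{t+1}$ from $R_t$ by imposing every inequality $\beta x\le\beta_0$ with integer data such that $\beta_0\ge h(\beta)$ and $\beta x\le\beta_0+1$ is valid for $R_t$. Each $R_t$ is compact and convex, and contains $P$. The next proof adapts the induction on faces of Eisenbrand and Schulz [10].

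**Proposition 1.** *$Q^{(2t+2n)}\subseteq R_t$ for all $t\ge0$.*

*Proof.* We show by induction on $t+k$ that $Q^{(2t+2k)}\cap G\subseteq R_t$ for every $k$-dimensional face $G$ of the cube. This is clear if $t=0$ or $k=0$.

To prove the case $(t+1,k)$ with $k\ge1$, let $V=Q^{(2t+2k)}\cap G$. By induction, $V\subseteq R_t$, and the intersection of $V$ with any facet of $G$ lies in $R_{t+1}$. Let $\beta x\le\beta_0$ be one of the inequalities imposed on $R_t$. Then $E=V\cap\{x\mid\beta x=\beta_0+1\}$ is a possibly empty face of $V$ which meets no facet of $G$.

Hence $0<x_j<1$ on $E$ for any coordinate $j$ not fixed on $G$, and so $V'\cap E=E'=\emptyset$. It follows that $\beta x<\beta_0+1$ on $V'$. Therefore $\beta x\le\beta_0$ on $V''=Q^{(2t+2k+2)}\cap G$. ||

Now fix $c\in\mathbb R^n$ with $\|c\|_\infty=1$, and fix $x^0\in X$ with $cx^0=h(c)$. For $\lambda\ge0$ and $J\subseteq N$ define

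$$\psi_t(w)=\max_{x\in R_t}w(x-x^0),\qquad W_t(\lambda,J)=\mathbb E\,\psi_t(\lambda c+\xi_J).$$

Define $\psi_P$ and $W_P$ likewise, with $P$ in place of $R_t$. Each function $\psi$ is nonnegative, sublinear and 1-Lipschitz for the $\ell_1$-norm. Both $\psi_t$ and $W_t$ are nonincreasing in $t$. Jensen's inequality gives

$$\lambda\psi_t(c)\le W_t(\lambda,J).\tag{3}$$

For $\lambda'\ge\lambda$ and $J'\supseteq J$, sublinearity gives

$$W_t(\lambda',J')\le W_t(\lambda,J)+(\lambda'-\lambda)\psi_t(c)+|J'\setminus J|.\tag{4}$$

Write $\langle z\rangle$ for the distance from $z$ to the nearest integer.

**Proposition 2.** *Suppose that $\sum_{j\notin J}\langle\lambda c_j\rangle\le2$, and let $u\ge2W_t(\lambda/2,J)+2$ be an integer. Then*

$$W_{t+u}(\lambda,J)\le2W_P(\lambda/2,J)+7\sqrt n.$$

*Proof.* We define a random $\beta\in\mathbb Z^n$. For $j\notin J$, let $\beta_j$ be an integer nearest to $\lambda c_j$. For $j\in J$, round $\lambda c_j$ up or down, independently and without bias, and add the $j$-th sign of $\xi_J$.

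Then $\beta=\lambda c+f+e$, where $f$ is fixed, $\|f\|_1\le2$, and $e$ is supported on $J$. The $e_j$ are independent, have mean zero and variance at most $5/4$, and lie in $[-2,2]$. Also $\mathbb E(e\mid\xi_J)=\xi_J$. Consequently every convex function $\phi$ satisfies

$$\mathbb E\phi(\xi_J)\le\mathbb E\phi(e)\le\mathbb E\phi(2\xi_J).\tag{5}$$

The first inequality is Jensen's. The second follows by bounding $\phi$ by its chord over $[-2,2]$, one coordinate at a time.

Let $Z=\psi_t(\beta)$. By (5), $\mathbb EZ\le2+2W_t(\lambda/2,J)\le u$. The Lipschitz property and the Efron–Stein inequality [5, Ch. 3] give $\operatorname{Var}Z\le\sum_j\operatorname{Var}e_j\le5n/4$.

Each passage from one of the sets $R_t$ to the next lowers an integer upper bound on $\beta x$ by one, until $h(\beta)$ is reached. Thus

$$\psi_{t+u}(\beta)\le\max\{\psi_P(\beta),\,Z+1-u\}\le\psi_P(\beta)+1+|Z-\mathbb EZ|.$$

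Applying both parts of (5), we obtain

$$W_{t+u}(\lambda,J)\le2+\mathbb E\psi_{t+u}(\beta)\le2W_P(\lambda/2,J)+5+\sqrt{5n/4}.\qquad||$$

By Theorem 2, $W_P$ is small unless the nearly optimal points shatter a large set. The next observation shows that on such a set, $c$ nearly obeys the additive relations among the columns of $A$.

**Proposition 3.** *Suppose that $\{x\in X\mid cx\ge h(c)-\varepsilon\}$ shatters $I$. If $\sigma\in\{0,\pm1\}^n$ is supported on $I$ and $A\sigma=0$, then $|c\sigma|\le\varepsilon$.*

*Proof.* The given set contains a point $x$ with $x_j=0$ where $\sigma_j=1$, and $x_j=1$ where $\sigma_j=-1$. Then $x+\sigma\in X$, so $c\sigma\le h(c)-cx\le\varepsilon$. The same argument applies to $-\sigma$. ||

A set of column indices of $A$ is *dissociated* if distinct subsets have distinct column sums. Let $d=d(A)$ be the largest size of a dissociated set, so that $1\le d\le n$.

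We combine Proposition 3 with a Dirichlet-type pigeonhole argument. The suggestion that Dirichlet's theorem could improve rank bounds is due to Rothvoß and Sanità [13]; see also [8]. Put

$$T=\lceil n\log n\rceil,\qquad U_b=\big[\tfrac23\,4^b,\ \tfrac43\,4^b\big].$$

**Proposition 4.** *For every integer $k\ge1$ there are sets $J_1\subseteq\dots\subseteq J_T\subseteq N$ and numbers $\tau_b\ge0$, with $\sum_b\tau_b\le n(\log n+2)$, such that*

i) *$W_P(\lambda/2,J_b)\le C_0\sqrt{kn}+\tau_b$ for all $b$ and all $\lambda\in U_b$, and*

ii) *for all but at most $2\lfloor n/k\rfloor d\log n$ indices $b$, some $\lambda\in U_b$ satisfies $\sum_{j\notin J_b}\langle\lambda c_j\rangle\le2$.*

*Proof.* Let $Y_b=\{x\in X\mid cx\ge h(c)-3n4^{-b}\}$. We select disjoint blocks of coordinates for $b=T,T-1,\dots,1$, in this order. As long as $Y_b$ shatters a set of $k$ coordinates not yet selected, we select that set as a block and give it the label $b$. There are at most $\lfloor n/k\rfloor$ blocks in all.

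Put $g=\lceil\log n\rceil+1$. Let $J_b$ be the complement of the union of the blocks with labels at least $b+g$. Let $\tau_b$ be the number of coordinates in blocks with labels $b,\dots,b+g-1$. Then $\sum_b\tau_b\le gn$.

Let $\lambda\in U_b$. If $x\in X$ maximizes $(\lambda c/2+\xi_{J_b})(x-x^0)$, then $(\lambda/2)(h(c)-cx)\le n$, and so $x\in Y_b$. After the $\tau_b$ coordinates just counted are deleted from $J_b$, the set $Y_b$ shatters no $k$ of the remaining ones. Theorem 2 gives i).

For ii), choose a maximal dissociated subset of each block, and let $D$ be their union. Then $|D|\le\lfloor n/k\rfloor d$. Call $b$ *good* if some $\lambda\in U_b$ has $\langle\lambda c_j\rangle\le n^{-2}$ for all $j\in D$.

Take such a $\lambda$, and let $j\notin J_b\cup D$ lie in the block $I$. By maximality, there is a $\sigma\in\{0,\pm1\}^n$ supported on $(D\cap I)\cup\{j\}$ with $\sigma_j=1$ and $A\sigma=0$. Proposition 3 gives $\lambda|c\sigma|\le4n4^{-g}\le1/n$. Hence $\langle\lambda c_j\rangle\le dn^{-2}+1/n\le2/n$. The inequality in ii) therefore holds for every good $b$.

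Suppose that $M$ indices are not good. Form the $2^M$ subset sums $\lambda$ of the corresponding numbers $4^b$, and reduce the vectors $(\lambda c_j)_{j\in D}$ modulo 1. If $2^M>n^{2|D|}$, two of these vectors fall in the same cell of a grid of side $n^{-2}$. The absolute difference of the two sums lies in $U_b$, where $b$ is the largest index at which the two subsets differ. This makes $b$ good, a contradiction. Hence $M\le2|D|\log n$. ||

We can now prove the main result.

**Theorem 3.** *The Chvátal rank of $Q$ and the f-rank of $S$ are $O\big(n^{3/2}\sqrt{d(A)}\,\log n\big)$, with an absolute implied constant.*

*Proof.* By Cramer's rule, each facet of $P$ has an integer normal $\beta$ with $\|\beta\|_\infty\le n^n$. Fix a facet and let $c=\beta/\|\beta\|_\infty$.

Apply Proposition 4 with $k=1,4,16,\dots$, up to the first power of 4 exceeding $n$, and denote the results by $J_b^k$ and $\tau_b^k$. For each $b$, let $k_b$ be the least of these $k$ for which the inequality in ii) has a solution $\lambda_b\in U_b$. The last value of $k$ always qualifies. Put $\lambda_0=1$, $\rho_0=n$ and

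$$\rho_b=2C_0\sqrt{k_bn}+2\tau_b^{k_b}+7\sqrt n,\qquad b=1,\dots,T.$$

Note that $2\le\lambda_b/\lambda_{b-1}\le8$.

If $k_b=k>1$, then $b$ is an exception in ii) for $k/4$. So at most $8(n/k)d\log n$ indices have $k_b=k$. Summing over powers of 4, we get

$$\sum_b\sqrt{k_bn}\le\sum_{k\le d}T\sqrt{kn}+\sum_{k>d}\frac{8nd\log n}{k}\sqrt{kn}=O(n^{3/2}\sqrt d\,\log n).$$

Also $\sum_b\tau_b^{k_b}=O(n\log^2n)$. Therefore

$$\sum_{b=0}^T\rho_b=O(n^{3/2}\sqrt d\,\log n).\tag{6}$$

We now construct times $0=t_0\le t_1\le\dots\le t_T$ such that

$$W_{t_b}(\lambda_b,J_b^{k_b})\le\rho_b,\qquad b=1,\dots,T.\tag{7}$$

By (3), this implies $\lambda_b\psi_{t_b}(c)\le\rho_b$, which also holds for $b=0$.

Suppose that $t_{b-1}$ has been constructed, and let $k=k_b$. Let $a$ be the last index with $1\le a<b$ and $k_a=k$. Since $\lambda_a\le\lambda_b/2\le4\lambda_{b-1}$, inequality (4) gives

$$W_{t_{b-1}}(\lambda_b/2,J_b^k)\le\rho_a+4\rho_{b-1}+|J_b^k\setminus J_a^k|.\tag{8}$$

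If there is no such $a$, then (4) with $\lambda=0$ and $J=\emptyset$ gives (8) with $0$ in place of $\rho_a$ and $\emptyset$ in place of $J_a^k$. By Proposition 2, we can achieve (7) with $t_b-t_{b-1}$ at most 3 plus twice the right side of (8).

Each index occurs at most once in the role of $a$. For each $k$, the differences $J_b^k\setminus J_a^k$ that occur are disjoint. Hence

$$t_T=O\Big(\sum_b\rho_b+n\log n\Big).$$

Finally, $\lambda_T\ge n^n$, so $\max_{x\in R_{t_T}}\beta x-h(\beta)\le\rho_T$. The facet is therefore valid for $R_t$ with $t=t_T+\lceil\rho_T\rceil$. The theorem follows from (6), Proposition 1 and Theorem 1. ||

**Corollary 3.1.** *The Chvátal rank of $Q$ and the f-rank of $S$ satisfy the bound (2). For fixed $m$ and $\Delta=n^{O(1)}$, both are $O((n\log n)^{3/2})$.*

*Proof.* Counting column sums gives $2^d\le(d\Delta+1)^m\le(2d\Delta)^m$. With $z=d/m$ we obtain $2^z\le2zm\Delta\le4m\Delta\,2^{z/2}$. Hence $d\le2m\log(4m\Delta)$. ||

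## 3. Systems of Large f-Rank

Theorem 3 uses only Chvátal's cuts, so one might expect knapsack facets to do much better. We show that in the worst case they do not. Following Rothvoß and Sanità [13], we track a point close to a hyperplane whose normal is hard to approximate. Here the point must survive all knapsack facets, and the polytope must be given by a few inequalities with small coefficients. The auxiliary symbols of Section 2 are no longer in use.

For a compact convex subset $R$ of the cube, let $K(R)$ be the intersection of the polytopes $P(a,a_0)$ over all real inequalities $ax\le a_0$ valid for $R$. This is the knapsack closure of [11]. We have $K(R)\subseteq R$, and $K(R)$ retains the 0-1 points of $R$. By induction, every inequality in $F^t(S)$ is valid for $K^t(Q)$. We first remove the restriction on signs.

**Proposition 5.** *Let $Bx\le B_0$ be a system of between 1 and $m$ inequalities in $n_1\ge3$ variables, with integer data of any sign. Let $\hat Q$ be its solution set in the cube and $\hat P$ its integer hull. Let the integer $M$ exceed the sum of the absolute values of the data in each row. If $K^t(\hat Q)\not\subseteq\hat P$, then for every $n\ge2n_1$ there is a system (1) with $\Delta=2M$ and f-rank greater than $t$.*

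*Proof.* Introduce variables $\bar x_1,\dots,\bar x_{n_1}$ and take the rows

$$B^ix+M\sum_j(x_j+\bar x_j)\le B^i_0+Mn_1.$$

Repeat rows and add variables with zero coefficients as necessary. The result satisfies the assumptions on (1).

Let $\iota(x)=(x,\mathbf1-x,0)$. Then $\iota(\hat Q)\subseteq Q$. The map $\iota$ is affine and sends 0-1 points to 0-1 points. Substituting it in valid inequalities shows by induction that $\iota(K^t(\hat Q))\subseteq K^t(Q)$.

Every point of $X$ has $\sum_j(x_j+\bar x_j)\le n_1$, with equality only if $Bx\le B_0$. Hence $\iota(x)\in P$ implies $x\in\hat P$. Some facet of $P$ is therefore invalid for $K^t(Q)$, and it belongs to none of $F^0(S),\dots,F^t(S)$. ||

The next result is our tool against arbitrary knapsack facets. The use of several disjoint correcting sets comes from [13].

**Proposition 6.** *Let $\beta$ be a real vector, $\bar x$ a point of the cube, and $\eta>0$. Let $B_1,\dots,B_{12}$ be disjoint sets of coordinates on which $\bar x$ equals $1/2$. Suppose that for every $i$ and every $|t|\le\|\beta\|_\infty+\eta$ there are signs $\xi_j$ with*

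$$\Big|\tfrac12\sum_{j\in B_i}\xi_j\beta_j-t\Big|\le\eta.$$

*Then for every vector $a$ there is a 0-1 point $x$ with $ax\le a\bar x$ and $|\beta(x-\bar x)|\le2\eta$.*

*Proof.* Let $M_i(\lambda)=\sum_{j\in B_i}|a_j-\lambda\beta_j|$ and $b_i=\sum_{j\in B_i}|\beta_j|$. Let $M(\lambda)$ and $b$ be their sums over $i$, and let $\lambda^*$ minimize $M$.

At most five indices have $M_i(\lambda^*)>M(\lambda^*)/6$, and at most five have $b_i>b/6$. Fix an index $i$ of neither kind. Since $|\lambda-\lambda^*|b\le M(\lambda)+M(\lambda^*)$, every $\lambda$ satisfies

$$M_i(\lambda)\le\tfrac16\big(M(\lambda^*)+|\lambda-\lambda^*|b\big)\le\tfrac12M(\lambda).\tag{9}$$

Minimize $ax$ over the cube subject to $\beta x=\beta\bar x$ and $x_j=1/2$ for $j\in B_i$. An optimal vertex has at most one fractional coordinate outside $B_i$. By duality there is a $\lambda$ such that, for each $j\notin B_i$, its $j$-th coordinate minimizes $(a_j-\lambda\beta_j)x_j$ over $[0,1]$. Rounding the fractional coordinate preserves this property and changes $\beta x$ by at most $\|\beta\|_\infty$.

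By hypothesis, we can now assign 0-1 values on $B_i$ so that $\beta(x-\bar x)$ lies in $[0,2\eta]$ if $\lambda\le0$, and in $[-2\eta,0]$ otherwise. Then (9) gives

$$a(x-\bar x)\le(a-\lambda\beta)(x-\bar x)\le\tfrac12M_i(\lambda)-\tfrac12\sum_{k\ne i}M_k(\lambda)\le0.\qquad||$$

Our construction has integer parameters $s\ge1$, $r\ge3$ and $q\ge2$. Put

$$p=sq^r,\qquad\rho=\frac{\sqrt{ps}}{rq},\qquad\ell=\lceil2\log p\rceil,\qquad\Lambda=2^\ell.$$

We assume throughout that $p$ exceeds a sufficiently large absolute constant. Note that $p^{1/6}/\log p\le\rho\le p$. We shall obtain an f-rank of $\Omega(p\rho)$.

The indices $j=1,\dots,p$ are called *items*. Given integers $D_j\in[\Lambda,2\Lambda)$ for $j<p$, define

$$u_p=1,\qquad u_j=(D_j+u_{j+1})/\Lambda.\tag{10}$$

Then $1\le u_j\le3$. Fix disjoint sets $G_1,\dots,G_{12}$ of items $j\le p/2$, each of size $\lfloor p/24\rfloor$.

**Proposition 7.** *There is an absolute constant $\kappa>0$ for which the $D_j$ can be chosen with the following property. Let $e^{-\kappa p}\le\eta\le1$, and let $b_1,\dots,b_p\in(0,4]$ satisfy $\sum_j|b_j-u_j-\theta|\le\kappa p\eta$ for some real $\theta$. Then for every $i$ and every $|t|\le2$ there are signs $\xi_j$ with $|\frac12\sum_{j\in G_i}\xi_jb_j-t|\le\eta$.*

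*Proof.* Put $\delta=1/2000$ and $\kappa=\delta^2/800$. We first choose the $D_j$ so that

$$\sum_{j\in G_i}\langle\lambda u_j+\vartheta\rangle\ge\delta|G_i|/2\quad\text{for all } i,\ \ \lambda\in[\tfrac1{20},e^{p/200}],\ \ \vartheta\in\mathbb R.\tag{11}$$

Take the $D_j$ independent and uniform, and fix $i$, $\lambda$ and $\vartheta$. Choose $k\ge0$ so that $\sigma=\lambda\Lambda^{-k-1}$ lies in $[\frac1{20\Lambda},\frac1{20})$. Then $k<p/2-1$. For $j\in G_i$, the recursion (10) gives

$$\lambda u_j+\vartheta=\vartheta_j+\sigma D_{j+k}+\sigma u_{j+k+1},$$

where $\vartheta_j$ depends only on $D_1,\dots,D_{j+k-1}$. Thus $\langle\lambda u_j+\vartheta\rangle\le2\delta$ implies the event

$$\mathcal E_j:\qquad\langle\vartheta_j+\sigma(D_{j+k}+2)\rangle\le2\delta+\sigma,$$

which is determined by $D_1,\dots,D_{j+k}$.

Given $D_1,\dots,D_{j+k-1}$, the expression in brackets runs over a progression of $\Lambda$ terms with difference $\sigma$. It comes within $2\delta+\sigma$ of at most $\sigma\Lambda+2$ integers, with at most $4\delta/\sigma+3$ terms for each. The conditional probability of $\mathcal E_j$ is therefore at most

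$$4\delta+3\sigma+\frac{8\delta}{\sigma\Lambda}+\frac6\Lambda<\frac14.$$

So the number of events $\mathcal E_j$ that occur is stochastically dominated by a binomial variable with parameter $1/4$. By Hoeffding's inequality [5, Ch. 2], it reaches $|G_i|/2$ with probability at most $e^{-|G_i|/8}$.

Take grids of mesh $\delta/6$ for $\lambda$ and $\delta/2$ for $\vartheta$ modulo 1. There are $O(e^{p/200})$ grid pairs. Hence for some choice of the $D_j$, at every grid pair, at least half of each $G_i$ has $\langle\lambda u_j+\vartheta\rangle>2\delta$. Moving to a nearest grid pair changes these quantities by at most $\delta$. This proves (11).

Now let $\chi(\lambda)=\prod_{j\in G_i}\cos(\pi\lambda b_j)$. For $1/20\le|\lambda|\le1/\eta$, inequality (11) gives

$$\sum_{j\in G_i}\langle\lambda b_j\rangle\ge\delta|G_i|/2-\kappa p\ge\delta|G_i|/4.$$

Since $|\cos\pi z|\le e^{-\langle z\rangle^2}$, the Cauchy–Schwarz inequality yields $|\chi(\lambda)|\le e^{-2\kappa p}$ in this range.

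We use Selberg's minorant of an interval (see [15]). Let $\phi(z)=1-|z|+\sin(2\pi|z|)/(2\pi)$, so that $0\le\phi\le1$ on $[-1,1]$. Direct integration gives

$$f(x):=\int_{-1}^1\phi(z)\cos(2\pi zx)\,dz=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)},$$

which is nonpositive for $|x|\ge1$. For $Z=\frac12\sum_{j\in G_i}\xi_jb_j$ with independent uniform signs,

$$\mathbb Ef\Big(\frac{Z-t}\eta\Big)=\eta\int_{-1/\eta}^{1/\eta}\phi(\eta\lambda)\cos(2\pi\lambda t)\chi(\lambda)\,d\lambda.$$

The integrand is nonnegative for $|\lambda|\le1/20$, and it is at least $1/2$ for $|\lambda|\le1/p$. The integral is thus at least $1/p-2e^{-\kappa p}>0$. Some choice of signs therefore has $|Z-t|<\eta$. ||

Fix such $D_j$. We next construct a set $Y$ of 0-1 points which determines the $u_j$ in a stable way.

Divide the items into $s$ *blocks* of size $q^r$. Within each block, give the items distinct positions $\operatorname{pos}(j)\in\{0,\dots,q-1\}^r$. Let $\Omega=\{1,\dots,4\ell+4\}$ be a set of *labels*. Give them values $\operatorname{val}(\omega)$ so that each of the numbers $\pm2^k$, $0\le k\le\ell$, occurs twice. Let $\omega_k$ be the first label of value $2^k$, and $\omega^-$ the first label of value $-1$. There is a variable $y_{j\omega}$ for every item and label, and we put

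$$c_{j\omega}=\operatorname{val}(\omega)\,u_j.$$

A *threshold set* of a block consists of its items with $\sigma\cdot\operatorname{pos}(j)\ge t$, for some $\sigma\in\{0,\dots,q-1\}^r$ and some integer $0\le t\le r(q-1)^2$. A *null set* is a set of at most three labels whose values sum to zero. There are $O(\ell)$ null sets, including the empty set. We define the following lists of sets of variables.

(α) For $i=1,\dots,s$, the list $L_i$ contains every product $\Theta\times Z$ of a threshold set $\Theta$ of block $i$ and a null set $Z$. It also contains the complements of these products among the variables of block $i$.

(β) For $j<p$, the $j$-th *link* consists of $(j,\omega_\ell)$, $(j+1,\omega^-)$ and certain pairs $(p,\omega)$. These pairs use the second label of value $-2^k$ for each power $2^k$ in the binary expansion of $D_j$. The list $L_0$ contains the links and their complements among all the variables.

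Let $Y$ consist of the incidence vectors of the members of $L_0$, and of the unions of one member from each of $L_1,\dots,L_s$. Then $0\in Y$, and $y\in Y$ implies $\mathbf1-y\in Y$. By (10) and the choice of values, $cy=0$ on $Y$.

**Proposition 8.** *If $|\varphi y|\le\gamma$ for all $y\in Y$, then there is a real $\alpha$ such that*

$$\sum_j|\varphi_{j\omega}-\alpha c_{j\omega}|\le84\,|\operatorname{val}(\omega)|\,p\gamma/\rho\qquad\text{for all }\omega\in\Omega.$$

*Proof.* Choose $\alpha$ so that $e=\varphi-\alpha c$ has $e_{p\omega_\ell}=0$. Then $|ey|\le\gamma$ on $Y$. Let $\gamma_i$ be the largest absolute value of the sum of $e$ over a member of $L_i$. Treating separately the blocks where this extreme sum is positive and those where it is negative, we get $\sum_{i=1}^s\gamma_i\le2\gamma$.

Let $E_\omega=(e_{j\omega})_j\in\mathbb R^p$. For a null set $Z$, let $f$ be the restriction of $\sum_{\omega\in Z}E_\omega$ to block $i$. The sum of $f$ over any threshold set has absolute value at most $\gamma_i$. With $\zeta=e^{2\pi\sqrt{-1}/q}$ we have

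$$\zeta^{\sigma\cdot\operatorname{pos}(j)}=1+\sum_{t=1}^{r(q-1)^2}(\zeta^t-\zeta^{t-1})\,\mathbf 1[\sigma\cdot\operatorname{pos}(j)\ge t].$$

Since $|\zeta-1|\le2\pi/q$, every Fourier sum $\sum_jf_j\zeta^{\sigma\cdot\operatorname{pos}(j)}$ has modulus at most $7rq\gamma_i$. Parseval's identity gives $\|f\|_2\le7rq\gamma_i$. Hence $\|f\|_1\le7rq\,q^{r/2}\gamma_i=7p\gamma_i/\rho$. Summing over the blocks, we obtain

$$\Big\|\sum_{\omega\in Z}E_\omega\Big\|_1\le\Gamma:=14p\gamma/\rho.\tag{12}$$

Apply (12) to $\omega_k$ together with each label of value $-2^k$, and to $\omega_{k+1}$ together with both of them. This gives $\|E_{\omega_{k+1}}-2E_{\omega_k}\|_1\le3\Gamma$. Downward induction yields $\|E_{\omega_k}-2^{k-\ell}E_{\omega_\ell}\|_1\le3\Gamma$. Using at most two further null pairs, we find that

$$\|E_\omega-\operatorname{val}(\omega)E_{\omega_\ell}/\Lambda\|_1\le5\Gamma\qquad\text{for all }\omega.\tag{13}$$

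In particular $|e_{p\omega}|\le5\Gamma$. The $j$-th link now gives

$$|e_{j\omega_\ell}|\le\gamma+|e_{j+1,\omega^-}|+5(\ell+1)\Gamma.$$

Summing over $j<p$ and using (13), we get $\|E_{\omega_\ell}\|_1\le\|E_{\omega_\ell}\|_1/\Lambda+O(p\ell\Gamma)$. Since $\Lambda\ge p^2$, it follows that $\|E_{\omega_\ell}\|_1\le\Lambda\Gamma$. By (13), $\|E_\omega\|_1\le6|\operatorname{val}(\omega)|\Gamma$. ||

We now describe $Y$ by a few equations. The proof uses Chow's argument [6] that a threshold set is determined by its first moments.

**Proposition 9.** *$Y$ is the projection onto $y$ of the set of 0-1 solutions $(y,v)$ of a system of $O(sr)$ linear equations in $O(prq^2\log p)$ variables, with integer data of absolute value $p^{O(1)}$.*

*Proof.* Introduce a variable $v_\tau$ for each member $\tau$ of each list. Their number is $O(sq^r\cdot rq^2\ell)$. Impose

$$\sum_{\tau\in L_0}v_\tau+\sum_{\tau\in L_i}v_\tau=1,\qquad i=1,\dots,s.$$

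Let $y^\circ$ be the sum of the incidence vectors of the sets $\tau$, weighted by $v_\tau$. Under these equations, $y^\circ$ ranges exactly over $Y$.

Number the pairs $(j,\omega)$ by $\nu=1,2,\dots$, and put

$$\Phi_\nu=(1,\ \operatorname{pos}(j),\ \omega,\dots,\omega^6,\ \nu,\dots,\nu^4)\in\mathbb Z^{r+11}.$$

Impose also

$$\sum_\omega2^\omega(y_{p\omega}-y^\circ_{p\omega})=0,\qquad\sum_{\nu\text{ in block }i}\Phi_\nu(y_\nu-y^\circ_\nu)=0\quad(i=1,\dots,s).\tag{14}$$

The system has the stated size. It remains to show that (14) forces $y=y^\circ$. The first equation does so on item $p$.

On the other variables of a given block, some linear function of $\Phi_\nu$ is positive where $y^\circ_\nu=1$ and negative where $y^\circ_\nu=0$. For a product $\Theta\times Z$, take

$$\sigma\cdot\operatorname{pos}(j)-t+\tfrac12-rq^2\prod_{z\in Z}(\omega-z)^2.$$

For a link whose first two elements have numbers $\nu_1$ and $\nu_2$, take $\frac12-(\nu-\nu_1)^2(\nu-\nu_2)^2$. For a complement, change the sign.

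Applying this function to the block equation in (14) gives a sum of nonpositive terms equal to zero. Every term vanishes, so $y=y^\circ$. ||

We can now write down the system. Let $m\ge2$, and divide the equations of Proposition 9 as evenly as possible into $\lfloor m/2\rfloor$ groups. Let the integer $V=p^{O(1)}$ exceed the sum of the absolute values of the data in each equation. Aggregate each group in the usual way, with multipliers $1,V,V^2,\dots$; an empty group gives $0=0$.

This yields equations $g_k(y,v)=0$ with the same 0-1 solutions. The absolute values of the coefficients and constant term of each $g_k$ sum to at most an integer $G=p^{O(1+sr/m)}$. Put $H=2G+1$.

Let $n_y$ be the number of variables $y_{j\omega}$. Add variables $z_1,\dots,z_{4n_y}$ and $\mu$, and put

$$U=2\sum y_{j\omega}+\sum z_i-2n_y(1-\mu).$$

Our system, in the variables $x=(y,v,z,\mu)$, is

$$-G\mu\le HU+g_k(y,v)\le(H+G)\mu,\qquad k=1,\dots,\lfloor m/2\rfloor.\tag{15}$$

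Since $|g_k|\le G$ on the cube, its 0-1 solutions are exactly the following:

i) $\mu=0$, $U=0$, and $(y,v)$ solves the equations of Proposition 9;

ii) $\mu=1$, $y=0$, $\sum z_i\le1$, and $v$ is arbitrary.

Let $\hat Q$ and $\hat P$ refer to (15), and from now on let $h(\beta)=\max_{x\in\hat P}\beta x$. Extend $c$ by zeros, so that $cx=0$ on $\hat P$.

Let $v^1$ and $v^2$ correspond to $y=0$ and $y=\mathbf1$ in Proposition 9. The points

$$x^1=(0,v^1,\tfrac12\mathbf1,0),\quad x^2=(\mathbf1,v^2,0,0),\quad x^3=(0,\tfrac12\mathbf1,0,1),\quad x^4=(0,0,\tfrac1{4n_y}\mathbf1,1)$$

belong to $\hat P$. So does $x^*=\frac12x^2+\frac16(x^1+x^3+x^4)$, and all its $y$-coordinates equal $1/2$.

**Proposition 10.** *For any $\beta$, let $\gamma=6(h(\beta)-\beta x^*)$. There are reals $\alpha$ and $\theta$ with*

$$\|\beta-\alpha c\|_\infty\le p^4\gamma,\qquad\sum_j|\beta_{j\omega_0}-\alpha u_j-\theta|\le756\,p\gamma/\rho.$$

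*Proof.* Write $\beta=(\beta_y,\beta_v,\beta_z,\beta_\mu)$. Each of the four points satisfies $h(\beta)-\gamma\le\beta x^i\le h(\beta)$.

Comparing $x^3$ with the solutions $(0,v,0,1)$ gives $\|\beta_v\|_1\le2\gamma$. Let $\lambda$ be the mean entry of $\beta_z$. Comparing $x^3$ with $x^4$ gives $|\lambda|\le2\gamma$.

Put $w=\beta_z-\lambda\mathbf1$. Comparing $x^1$ with the solutions $(0,v^1,z,0)$ shows that the larger half of the entries of $w$ has sum at most $\gamma$. Let $w^+$ be the sum of the positive entries; the negative entries sum to $-w^+$. If at least half of the entries are positive, the larger half has sum at least $w^+/2$. Otherwise the smaller half has sum at most $-w^+/2$, with the same conclusion. Hence $|wz|\le w^+\le2\gamma$ for all $z$ in the cube.

Put $\varphi=\beta_y-2\lambda\mathbf1$. Every point of the cube with $\mu=0$ and $U=0$ satisfies

$$|\beta x-\varphi y-2\lambda n_y|=|\beta_vv+wz|\le4\gamma.\tag{16}$$

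Each $y\in Y$ extends to a solution of type i). Comparing that solution with $x^1$ gives $\varphi y\le9\gamma$. Comparing an extension of $\mathbf1-y$ with $x^2$ gives $-\varphi y\le9\gamma$.

Proposition 8 now supplies $\alpha$ and proves the second assertion with $\theta=2\lambda$. It also bounds the $y$-entries of $\beta-\alpha c$ by $O(p^3\gamma)$. The $v$- and $z$-entries are $O(\gamma)$. Finally, comparing $x^1$ with $x^3$ and using (16) gives $|\beta_\mu|=O(n_y\gamma)$. The first assertion follows. ||

Let $x(\varepsilon)$ be obtained from $x^*$ by adding $\varepsilon$ to the coordinate $y_{p\omega_0}$. Then $cx(\varepsilon)=\varepsilon$, so $x(\varepsilon)\notin\hat P$ for $\varepsilon>0$. Put $C_1=10^4/\kappa$.

**Proposition 11.** *Let $e^{-\kappa p/2}\le\varepsilon\le p^{-6}$ and $\varepsilon'=(1-4C_1/\rho)\varepsilon$. If a compact convex subset $R$ of the cube contains $\hat P$ and $x(\varepsilon)$, then $K(R)$ contains $x(\varepsilon')$.*

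*Proof.* Put $\eta=C_1\varepsilon/\rho$. Then $e^{-\kappa p}\le\eta\le1$ and $\varepsilon'=\varepsilon-4\eta>0$.

Suppose the assertion is false. Then there are an inequality $ax\le a_0$ valid for $R$, and an inequality $\beta x\le\beta_0$ valid for $P(a,a_0)$, with $\beta x(\varepsilon')>\beta_0$. Since $\hat P\subseteq P(a,a_0)$,

$$\beta x^*\le h(\beta)\le\beta_0<\beta x^*+\varepsilon'\beta_{p\omega_0}.$$

Thus $\beta_{p\omega_0}>0$, and in Proposition 10 we have $\gamma\le6\varepsilon\beta_{p\omega_0}$. That proposition gives $|\beta_{p\omega_0}-\alpha|\le6p^{-2}\beta_{p\omega_0}$. So $\alpha>0$, and we may scale $(\beta,\beta_0)$ to make $\alpha=1$. Then $1/2\le\beta_{p\omega_0}\le2$ and $\gamma\le12\varepsilon$. Hence

$$\|\beta-c\|_\infty\le12p^{-2},\qquad\sum_j|\beta_{j\omega_0}-u_j-\theta|\le\kappa p\eta.\tag{17}$$

Choose distinct items $j_1,\dots,j_{12}$ strictly between $p/2$ and $p$, and put

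$$B_i=(\{j_i\}\times\Omega)\cup(G_i\times\{\omega_0\}).$$

We verify the hypothesis of Proposition 6 for $\bar x=x(\varepsilon)$. Let $|t|\le\|\beta\|_\infty+\eta\le3\Lambda+1$. The sums $\frac12\sum_\omega\xi_\omega c_{j_i\omega}$ include every number $ku_{j_i}$ with $k$ an integer and $|k|\le4\Lambda-2$. One of them is within $3/2$ of $t$. By (17), the corresponding sum for $\beta$ is within 2 of $t$. Proposition 7, with $b_j=\beta_{j\omega_0}$, supplies signs on $G_i\times\{\omega_0\}$ which reduce the error to $\eta$.

By Proposition 6, there is a 0-1 point $x$ with $ax\le ax(\varepsilon)\le a_0$ and

$$\beta x\ge\beta x(\varepsilon)-2\eta=\beta x(\varepsilon')+4\eta\beta_{p\omega_0}-2\eta>\beta_0.$$

This contradicts the validity of $\beta x\le\beta_0$ for $P(a,a_0)$. ||

**Theorem 4.** i) *There is an absolute constant $C$ with the following property. Whenever $n\ge C$, $m\ge2$, $\Delta\ge n^C$ and $m\log\Delta\ge C\log^2n$, some system (1) has f-rank at least*

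$$\frac{n^{3/2}\min\{n,m\log\Delta\}^{1/2}}{C\log^5n}.$$

ii) *For every $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for all sufficiently large $n$, some system (1) with $m=2$ and $\Delta\le n^{C(\varepsilon)}$ has f-rank at least $n^{3/2-\varepsilon}$.*

*Proof.* Each left inequality in (15) has slack at least $H$ at $x^4$, and each right inequality has slack at least $H$ at $x^3$. So all have slack at least $H/6$ at $x^*$. The coefficient of $y_{p\omega_0}$ in each has absolute value at most $3H$. Therefore $x(p^{-6})\in\hat Q$.

Starting from this point, Proposition 11 can be applied $t=\Omega(p\rho)$ times before the parameter falls below $e^{-\kappa p/2}$. Hence $K^t(\hat Q)\not\subseteq\hat P$. By Proposition 5, there is a system (1) of f-rank

$$\Omega(p\rho)=\Omega\Big(\frac{p^{3/2}s^{1/2}}{rq}\Big)\tag{18}$$

whenever, for a suitable absolute constant $C_2\ge1$,

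$$n\ge C_2\,prq^2\log p,\qquad\log\Delta\ge C_2(1+sr/m)\log p.\tag{19}$$

For i), let $L=\min\{n,m\log\Delta\}$ and take

$$q=2,\qquad p_0=\frac n{4C_2\log^2n},\qquad s=\Big\lfloor\frac L{32C_2\log^2n}\Big\rfloor,\qquad r=\lfloor\log(p_0/s)\rfloor.$$

If $C$ is large, then $s\ge1$, $3\le r\le\log n$ and $p_0/2<p\le p_0$. This gives the first inequality in (19). The right side of the second is at most $C_2\log n+\frac1{32}\log\Delta\le\log\Delta$. The bound (18) becomes $\Omega(n^{3/2}L^{1/2}/\log^5n)$.

For ii), take $m=2$, $s=1$, a fixed $r\ge3$, and $q=\lfloor n^{1/(r+3)}\rfloor$. For large $n$, (19) holds with $\Delta=n^{O(r)}$. The bound (18) is $\Omega(q^{3r/2-1}/r)$. It suffices to choose $r$ so that $(3r/2-1)/(r+3)>3/2-\varepsilon$. ||

**Corollary 4.1.** *Under the assumptions of Theorem 4 i), the largest f-rank of a system (1) is*

$$\Omega\big(n^{3/2}L^{1/2}/\log^5n\big)\quad\text{and}\quad O\big(n^{3/2}L^{1/2}\log n\big),\qquad\text{where }L=\min\{n,m\log\Delta\}.$$

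*Proof.* The lower bound is Theorem 4 i). We have $d(A)\le\min\{n,2m\log(4m\Delta)\}$. If $m\le n$, then $m\le\Delta$ and this is $O(L)$. If $m>n$, then $L=n$. Theorem 3 gives the upper bound in both cases. ||

We have not determined the exact power of $\log n$. Nor do we claim that (2) is sharp outside the ranges covered by Theorem 4, for instance when $\Delta$ is constant.
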